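\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fF}{\boldsymbol{\mathsf{S}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Alternating projection and dark pixels]{Alternating Projection, Dark Pixels and the Redundancy Needed for Dimension-Free Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many measurements the alternating projection algorithm for complex phase retrieval needs in order to contract toward the solution, in the norm of the measurement space, by a factor and on a relative radius independent of the dimension $N$. For a typical object the critical number is $4N$. For every frame with at most $(4-\varepsilon)N$ vectors, such a contraction fails with high probability when the measured field is uniformly distributed on the unit sphere of the range of the frame. Gaussian frames with $(4+\varepsilon)N$ vectors achieve it with high probability for any fixed object. A radius that serves all objects costs more. For large $N$, a generic frame with between $4N-4$ and $10.89N$ vectors has objects with spurious stagnation points arbitrarily close to the solution. For Gaussian frames of redundancy in $(2,6]$, with high probability some of these points are attracting.\newline\newline
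{\em Keywords: phase retrieval, alternating projection, stagnation set, local convergence, phase transition}
\end{abstract}

\maketitle

\section{Introduction}

In diffractive imaging, and in ptychography in particular, a detector records the amplitude of a wave field and loses its phase. After discretization, one has to recover $\psi_0\in\CC^N$, up to a global phase, from
\[
a=|\fF\psi_0|,
\]
where $\fF$ is a known $M\times N$ matrix. The classical method is the alternating projection (AP) algorithm of Gerchberg and Saxton \cite{GS} and Fienup \cite{F}. Since the problem is not convex, AP is often started from a carefully computed initial guess. How accurate this guess has to be depends on the size of the neighborhood on which AP converges.

Uniqueness is well understood. A generic frame determines every object when $M\geq4N-4$ \cite{BCE,CEHV}, and this bound for generic frames is sharp \cite{Li}. To determine almost every object, $2N$ vectors are sufficient \cite{BCE} and necessary \cite{Xu}. Marchesini, Tu and Wu \cite[Theorem 3.16]{MTW} used uniqueness to study AP. They showed that for a generic frame with $M\geq 4N-2$, the solution has a neighborhood $U_{\fF}$ containing no other stagnation point. Their theorem does not estimate the size of $U_{\fF}$. Neither do the general convergence results for nonconvex projections \cite{LLM,Noll} or the local linear convergence theorem for ptychography \cite{CF}.

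The closest quantitative result is due to Waldspurger \cite{Wal}, following work on a resampled version of AP \cite{NJS}. For a fixed object and a Gaussian frame with $M\geq CN$, where $C$ is an unspecified constant, she proved that AP contracts toward the solution on a ball of fixed relative radius. Since a typical object is determined by $2N$ measurements, one might hope that a well designed frame gives such a guarantee with far fewer vectors than \cite{MTW} assumes. One might also hope that at $M=4N-2$ the relative radius of $U_{\fF}$ can be chosen independently of the object. We show that neither is possible.

Our first result is that the constant $4$ is optimal for contraction at a typical object. Distances are measured in $\CC^M$, where the two projections act. Theorem \ref{thm:lower} says that if $\fF$ is {\em any} frame with $M\leq(4-\varepsilon)N$, and $\fF\psi_0$ is uniform on the unit sphere of its range, then with high probability AP does not contract by a fixed factor even on the ball of relative radius $N^{-1/2}$. No incoherence or genericity is assumed, so the bound covers every lens and illumination scheme. Theorem \ref{thm:gauss} shows that Gaussian frames attain the bound. If $M/N\to\alpha>4$, then for a fixed object, with high probability, AP contracts on a ball whose relative radius depends only on $\alpha$. If $2<\alpha<4$, there is instead a spurious stagnation point at relative distance $O(1/N)$.

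Our second result concerns the worst object. For large $N$, and a generic frame with $4N-4\leq M\leq(6+2\sqrt6-\varepsilon)N$, no positive relative radius is free of spurious stagnation points for all objects, even if the radius may depend on the frame (Theorem \ref{thm:uniform}). For Gaussian frames with $2<\alpha\leq6$, with high probability there are such points that trap an open set of initial values (Theorem \ref{thm:trap}). Finally, no injective frame with $N\geq2$, however large $M$ is, is globally free of spurious stagnation points for all objects (Proposition \ref{prop:global}).

The local obstructions come from {\em dark pixels}, that is, small entries of $a$. The amplitude projection is discontinuous at zero, as stressed in \cite{MTW}, and it is known that small entries of an iterate have unreliable phases; this motivates the truncation in \cite{WGE}. The number $4$ arises as follows. Linearized at the solution, phase retrieval is a least squares problem with $M$ equations and $2N-1$ real unknowns, so its leverage scores sum to $2N-1$. A dark pixel can sustain a reversed phase when its leverage exceeds $1/2$, and the average leverage exceeds $1/2$ exactly when $M<4N-2$. The difficulty for an arbitrary frame is that the pixels of high leverage need not be the dark ones.

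Section \ref{sec:background} fixes the notation. Section \ref{sec:typical} treats a typical object, Section \ref{sec:worst} treats the worst object, and Section \ref{sec:conclusions} lists open problems.

\section{Background and notations}\label{sec:background}

\subsection{Notation}
We regard $\CC^M$ as a real Euclidean space with $\langle u,v\rangle=\re(u^*v)$, and $\perp$ refers to this inner product. The standard basis is $(e_j)$. Products and scalar functions of vectors act entrywise. We put $\sgn w=w/|w|$ and $\sgn0=1$. For a set $Z$ of rows, $u_Z$ is the restriction of $u$ to $Z$. The letters $c,C$ denote positive constants that may change from line to line, and {\em with high probability} means with probability tending to one as $N\to\infty$.

A {\em frame} is a matrix $\fF\in\CC^{M\times N}$ of rank $N\geq2$ with no zero row. It is {\em injective} if $|\fF\psi|$ determines every $\psi$ up to a global phase, and {\em Gaussian} if the real and imaginary parts of its entries are independent standard normal variables. Let $R$ be the range of $\fF$, let $P$ be the orthogonal projection onto $R$, and let $p_j=P_{jj}\in(0,1]$. Then
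\begin{equation}\label{eq:entry}
|u_j|\leq\sqrt{p_j}\,\|u\|\qquad(u\in R).
\end{equation}
We identify an object $\psi_0\neq0$ with its field $z=\fF\psi_0$, and write $a=|z|$, $s=\sgn z$ and
\[
H_z=\{h\in R:\,h\perp\ii z\},\qquad Q_z^Z(h)=\sum_{j\notin Z}\big(\re\bar s_jh_j\big)^2,\qquad Q_z=Q_z^\emptyset .
\]

\subsection{The alternating projection algorithm}
The amplitude projection is $P_a\zeta=a\sgn\zeta$, and one step of AP is $T=PP_a$. The solution set is the circle $S_a=\{e^{\ii t}z:t\in\RR\}$, and $d(\zeta)$ is the distance from $\zeta$ to $S_a$. A {\em stagnation point} is a fixed point of $T$. It is {\em spurious} if it does not lie on $S_a$. It is {\em attracting} if the iterates approach the circle $\{e^{\ii t}\zeta\}$ through it from every initial value in a neighborhood of that circle in $R$.

\begin{defn}[Contraction]
Let $0\leq\gamma<1$ and $r>0$. We say that AP {\em $(\gamma,r)$-contracts} at $z$ if
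\[
d(T\zeta)\leq\gamma\,d(\zeta)\quad\text{for all $\zeta\in R$ with }d(\zeta)\leq r\|z\|.
\]
\end{defn}

This property is invariant under scaling of $z$. It implies that the indicated neighborhood has no spurious stagnation point and that AP converges linearly on it.

\subsection{Quoted results}
We rely on the following two theorems.

\begin{theorem}[\cite{CEHV}]\label{thm:CEHV}
If $M\geq4N-4$, a generic frame is injective.
\end{theorem}

\begin{theorem}[{\cite[Theorem II.13]{DS}}]\label{thm:DS}
Let $m\geq k$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all singular values of a standard real Gaussian $m\times k$ matrix are within $\sqrt k+u$ of $\sqrt m$.
\end{theorem}

\section{Contraction of the alternating projection algorithm at a typical object}\label{sec:typical}

\subsection{Some properties of the residual}
For $y,u\in\CC$ define
\[
F(y,u)=y+u-|y|\sgn(y+u),\qquad f(y,u)=\re\big(\bar uF(y,u)\big).
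\]
If $\zeta=z+h$ with $h\in R$, then $\zeta-P_a\zeta=F(z,h)$ and $\zeta-T\zeta=PF(z,h)$. Hence
\[
\Phi_z(h):=\sum_jf(z_j,h_j)=\langle\zeta-T\zeta,h\rangle.
\]
Note also that $F(z,h)\perp\ii\zeta$. So, to show that $\zeta$ is a stagnation point, it is enough to show that $F(z,h)$ is orthogonal to a real hyperplane of $R$ not containing $\ii\zeta$.

\begin{lemma}\label{lem:scalar}
The function $F$ is positively homogeneous of degree one, and:
\begin{enumerate}
\item[(a)] $|F(y,u)|\leq|u|$, and so $|f(y,u)|\leq|u|^2$;
\item[(b)] if $y\neq0$ and $\sigma=\sgn y$, then $|F(y,u)-\sigma\re(\bar\sigma u)|\leq C|u|^2/|y|$;
\item[(c)] if $0<\kappa<1$, then $F(-(1-\kappa)u,u)=-(1-2\kappa)u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Homogeneity, (a) and (c) follow from $F(y,u)=(|y+u|-|y|)\sgn(y+u)$. Part (b) is Taylor's formula when $|u|\leq|y|/2$, and follows from (a) otherwise.
\end{proof}

Thus a bright pixel contributes about $(\re\bar s_jh_j)^2$ to $\Phi_z(h)$, while a dark pixel can contribute almost $-|h_j|^2$.

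\subsection{Conditions for contraction}

\begin{lemma}\label{lem:nec}
Suppose that $z$ has no zero entry and AP $(\gamma,r)$-contracts at $z$. Then
\begin{enumerate}
\item[(a)] $Q_z(h)\geq(1-\gamma)\|h\|^2$ for all $h\in H_z$;
\item[(b)] $\Phi_z(h)\geq-6\|h\|^3/\|z\|$ for all $h\in R$ with $\|h\|\leq r\|z\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vector $k=P(s\re(\bar sh))$ lies in $H_z$, and $T(z+th)=z+t(h-k)+O(t^2)$. Letting $t\to0$ gives $\|h-k\|\leq\gamma\|h\|$. Now use $Q_z(h)=\langle k,h\rangle$.

(b) Put $\tau=\|h\|/\|z\|$. By Lemma \ref{lem:scalar}(a) we may assume $\tau\leq1/6$. Let $\zeta=z+h$ and $g=\zeta-T\zeta$. Then $\|g\|\leq\|h\|$ and $\zeta^*g$ is real, so $|\im z^*g|\leq\|h\|^2$. For every $\xi$ we have
\[
d(\xi)^2=\|\xi-z\|^2-2\chi(z^*\xi),\qquad\chi(w)=|w|-\re w.
\]
The segment from $z^*\zeta$ to $z^*T\zeta$ stays within $2\tau\|z\|^2$ of $\|z\|^2$. On it, the derivatives of $\chi$ in the real and imaginary directions are bounded by $4\tau^2$ and $2\tau$. So $\chi$ changes by at most $6\tau\|h\|^2$ along the segment, and
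\[
0\geq d(T\zeta)^2-d(\zeta)^2\geq\|g\|^2-2\Phi_z(h)-12\tau\|h\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:suff}
Let $z$ have no zero entry, and let $\mu,\lambda\in(0,1)$ and $1\leq k\leq M$. Suppose that every set $Z$ of $k$ rows satisfies $\|z_Z\|\geq\lambda\|z\|$ and
\[
Q_z^Z(h)-\|h_Z\|^2\geq\mu\|h\|^2\qquad(h\in H_z).
\]
Then AP $(1-\mu/2,r)$-contracts at $z$, where $r=c\mu\lambda$ and $c$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $d(\zeta)\leq r\|z\|$. The hypotheses do not depend on the global phase of $z$, so we may assume $\zeta=z+h$ with $h\in H_z$ and $\|h\|=d(\zeta)$. Fewer than $k$ rows satisfy $|h_j|>c\mu|z_j|$. Include them in a set $Z$ of size $k$, and put $y=P_a\zeta-z=h-F(z,h)$. By Lemma \ref{lem:scalar}, $|y_j|\leq2|h_j|$ for all $j$, and
\[
|y_j-\ii s_j\im(\bar s_jh_j)|\leq Cc\mu|h_j|\qquad(j\notin Z).
\]
By hypothesis, the form $q(u)=\sum_{j\notin Z}(\im\bar s_ju_j)^2+2\|u_Z\|^2$ is at most $(1-\mu)\|u\|^2$ on $H_z$. Write $T\zeta-z=Py=u+\ii\beta z$ with $u\in H_z$ and $\beta\in\RR$. The Cauchy--Schwarz inequality gives
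\[
\|u\|^2=\langle y,u\rangle\leq\sqrt{q(h)q(u)}+Cc\mu\|h\|\|u\|\leq(1-\mu+Cc\mu)\|h\|\|u\|.
\]
Since $|\beta|\|z\|\leq2\|h\|$, we obtain $d(T\zeta)\leq\|u\|+\beta^2\|z\|/2\leq\|u\|+2r\|h\|$. It remains to take $c$ small.
\end{proof}

\subsection{The lower bound for every frame}
We first attach a test vector to each row.

\begin{lemma}\label{lem:leverage}
Suppose that $z$ has no zero entry and $\|h\|^2\leq\Lambda Q_z(h)$ on $H_z$. There are $h^1,\dots,h^M\in H_z$ and $\lambda_1,\dots,\lambda_M\in[0,1]$, depending measurably on $z$, such that $\sum_l\lambda_l=2N-1$ and
\begin{gather}
\|h^l\|^2\leq\Lambda,\qquad\sum_l|h^l_j|^2\leq2\Lambda p_j,\label{eq:spread}\\
Q_z^Z(h^l)-\|h^l_Z\|^2\leq\lambda_l-2\lambda_l^2\quad\text{whenever }l\in Z.\label{eq:negative}
\end{gather}
\end{lemma}
\begin{proof}
The real linear map $A:H_z\to\RR^M$, $Ah=\re(\bar sh)$, is injective, and its pseudoinverse satisfies $\|A^+\|^2\leq\Lambda$. Put $h^l=A^+e_l$, and let $\lambda_l$ be the diagonal entries of the projection $AA^+$, which has rank $2N-1$. The map $v\mapsto(A^+v)_j$ has real rank at most $2$ and, by \eqref{eq:entry}, norm at most $\sqrt{\Lambda p_j}$. Bounding its Hilbert--Schmidt norm gives \eqref{eq:spread}. Finally, $Q_z(h^l)=\lambda_l$ and $\re(\bar s_lh^l_l)=\lambda_l$, which gives \eqref{eq:negative}.
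\end{proof}

A row with $\lambda_l>1/2$ would violate Lemma \ref{lem:nec}(b) if it were dark. However, making it dark changes the phases of correlated rows, and hence the leverage. We therefore darken those rows too, which is harmless by \eqref{eq:negative}.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$ and $0\leq\gamma<1$. Let $\fF$ be any frame with $M\leq(4-\varepsilon)N$, and let $z$ be uniformly distributed on the unit sphere of $R$. Then the probability that AP $(\gamma,N^{-1/2})$-contracts at $z$ tends to $0$ as $N\to\infty$, uniformly in $\fF$.
\end{theorem}
\begin{proof}
By scale invariance we may take $z$ to be complex Gaussian with covariance $P$. Let $\mathcal G$ be the set of fields with no zero entry and norm at least $\sqrt N/2$ at which AP $(\gamma,N^{-1/2})$-contracts. If the theorem fails, then $\PP(z\in\mathcal G)\geq\beta>0$ along a sequence of frames with $N\to\infty$.

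Put $\Lambda=1/(1-\gamma)$ and $c_0=\varepsilon/20$. For $z\in\mathcal G$ take the vectors $h^l$ given by Lemmas \ref{lem:nec}(a) and \ref{lem:leverage}, and set $h^l=0$ otherwise. For large $N$ the average of the $\lambda_l$ is at least $1/2+2c_0$. So at least $c_0M$ rows have $\lambda_l\geq1/2+c_0$, and for these rows $\lambda_l-2\lambda_l^2\leq-c_0$.

Let $L$ be a uniformly random row, independent of $z$, and write $h=h^L$. The {\em weight} of a set $B$ of rows is $\|h_B\|^2$. Let $\delta>0$ be small in terms of $\varepsilon,\gamma,\beta$.

\smallskip
{\em Step 1: the rows to be darkened.} Put $m_{lj}=\EE|h^l_j|^2$, so that $\sum_jm_{lj}\leq\Lambda$. Define a decreasing sequence by
\[
\theta_0=1,\qquad D_k=1+\Lambda/\theta_k,\qquad\theta_{k+1}=\delta^7/D_k^2.
\]
By the pigeonhole principle there is $k\leq\Lambda/\delta$ such that
\begin{equation}\label{eq:gap}
\frac1M\sum_{(l,j):\ \theta_{k+1}\leq m_{lj}<\theta_k}m_{lj}\leq\delta.
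\end{equation}
Passing to a subsequence, we assume that $k$, and hence $D=D_k$, does not depend on $N$. The deterministic set $Z_l=\{l\}\cup\{j:m_{lj}\geq\theta_k\}$ has at most $D$ elements. Let $E_l$ be the orthogonal projection onto the complex span of $\{Pe_j:j\in Z_l\}$. Then $(E_lu)_j=u_j$ for $u\in R$ and $j\in Z_l$. Define
\[
B=\big\{j\notin Z_L:\ |z_j|<\delta\sqrt{p_j}\ \text{ or }\ |(E_Lz)_j|>\delta^2\sqrt{p_j}\big\}.
\]
We claim that $\EE\|h_B\|^2\leq7\Lambda\delta$. There are three contributions.
\begin{itemize}
\item The set of rows with $|z_j|<\delta\sqrt{p_j}$ or $p_j<\delta$ does not depend on $L$. By \eqref{eq:spread}, its expected weight is at most $M^{-1}\sum_j2\Lambda p_j(\delta^2+1_{p_j<\delta})\leq4\Lambda\delta$.
\item The event $\|E_Lz\|^2>D/\delta$ has probability at most $\delta$, so it contributes at most $\Lambda\delta$.
\item Outside this event, each remaining row of $B$ satisfies
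\[
\delta^5<|(E_Lz)_j|^2\leq\|E_Le_j\|^2D/\delta.
\]
It therefore belongs to $\{j\notin Z_L:\|E_Le_j\|^2>\delta^6/D\}$. This set depends only on $L$ and has at most $D^2/\delta^6$ elements. By \eqref{eq:gap}, its expected weight is at most $\delta+\theta_{k+1}D^2/\delta^6=2\delta$.
\end{itemize}
This proves the claim. By Markov's inequality, for small $\delta$ the event
\[
\mathcal F=\big\{z\in\mathcal G,\ \lambda_L\geq1/2+c_0,\ \|h_B\|^2\leq c_0/8\big\}
\]
has probability at least $\beta c_0/2$.

\smallskip
{\em Step 2: resampling.} Let $\xi,\xi'$ be copies of $z$ and let $L'$ be a copy of $L$, with $z,\xi,\xi',L,L'$ independent. Put
\[
z'=z-E_Lz+E_L\xi,\qquad z''=z'-E_{L'}z'+E_{L'}\xi'.
\]
Choose $\kappa,\eta\in(0,1)$, independent of $N$, such that
\begin{equation}\label{eq:dark}
f(y,u)\leq-|u|^2+\frac{c_0}{8D}\quad\text{if }|u|^2\leq\Lambda\text{ and }|y+(1-\kappa)u|\leq2\eta.
\end{equation}
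This is possible. When $|u|^2\leq c_0/(16D)$ it follows from Lemma \ref{lem:scalar}(a). For the other $u$, take $\kappa=c_0/(32D\Lambda)$ and use Lemma \ref{lem:scalar}(c) and uniform continuity.

Put $t=\delta^2/\sqrt\Lambda$, so that $\|th\|\leq\delta^2$, and define
\[
\mathcal E=\mathcal F\cap\big\{\|E_L(\xi+(1-\kappa)th)\|\leq t\eta\big\}.
\]
Given $z$ and $L$, the vector $E_L\xi$ is standard Gaussian in complex dimension at most $D$. Hence $\PP(\mathcal E)\geq c_1>0$, with $c_1$ independent of $N$.

Let $B'=\{j:|z''_j-z'_j|>t\eta\sqrt{p_j}\}$. Since $|z''_j-z'_j|\leq\|E_{L'}e_j\|\,\|z''-z'\|$,
\[
\|h_{B'}\|^2\leq\frac{\|z''-z'\|^2}{t^2\eta^2}\cdot\sum_j\frac{|h_j|^2\|E_{L'}e_j\|^2}{p_j}.
\]
The first factor has bounded mean. By \eqref{eq:spread}, the second has mean at most $2\Lambda D/M$. So $\|h_{B'}\|^2\to0$ in probability.

\smallskip
{\em Step 3: contraction fails at $z''$.} Suppose that $\mathcal E$ occurs and $\|h_{B'}\|^2\leq c_0/8$. We estimate the terms of $t^{-2}\Phi_{z''}(th)=\sum_jf(z''_j/t,h_j)$.
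\begin{itemize}
\item If $j\in Z_L\setminus B'$, then $z'_j=\xi_j$ and \eqref{eq:dark} applies. The term is at most $-|h_j|^2+c_0/(8D)$.
\item If $j\notin Z_L\cup B\cup B'$, then \eqref{eq:entry} and $\|E_L\xi\|\leq2\delta^2$ give
\[
|z''_j-z_j|\leq4\delta^2\sqrt{p_j}\leq4\delta|z_j|,\qquad|th_j|\leq\delta|z_j|.
\]
By Lemma \ref{lem:scalar}(b), the term is at most $(\re\bar s_jh_j)^2+C\delta|h_j|^2$.
\item If $j\in B\cup B'$, the term is at most $|h_j|^2$. This exceeds either of the preceding bounds by at most $2|h_j|^2$.
\end{itemize}
Summing and using \eqref{eq:negative}, we find for small $\delta$ that
\[
t^{-2}\Phi_{z''}(th)\leq-c_0+c_0/8+C\delta\Lambda+c_0/2\leq-c_0/4.
\]
If $z''\in\mathcal G$, then $\|th\|\leq N^{-1/2}\|z''\|$, and Lemma \ref{lem:nec}(b) bounds the left side below by $-6\Lambda/\sqrt N$. The two bounds are incompatible for large $N$. Therefore
\begin{equation}\label{eq:tozero}
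\PP(\mathcal E,\ z''\in\mathcal G)\to0.
\end{equation}

\smallskip
{\em Step 4: reversibility.} The pair $(z,z')$ is exchangeable. So, given $z'$, the vector $z''$ has the same conditional law as $z$, and it is conditionally independent of $\mathcal E$. Since $\mathcal E$ implies $z\in\mathcal G$,
\[
\PP(\mathcal E,\ z''\in\mathcal G)=\EE\big[\PP(\mathcal E\mid z')\,\PP(z\in\mathcal G\mid z')\big]\geq\EE\big[\PP(\mathcal E\mid z')^2\big]\geq c_1^2.
\]
This contradicts \eqref{eq:tozero}.
\end{proof}

\begin{remark}
For a tight frame, the distribution in Theorem \ref{thm:lower} is that of a uniformly random object. In the ptychographic model of \cite{MTW}, with $K$ images of size $m\times m$ and an $n\times n$ object, it corresponds to independent complex Gaussian pixels with variance inversely proportional to the total illumination. The theorem then applies to every lens as soon as $Km^2\leq(4-\varepsilon)n^2$.
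\end{remark}

\subsection{The threshold for Gaussian frames}

\begin{theorem}\label{thm:gauss}
Let $\fF$ be Gaussian with $M/N\to\alpha\in(2,\infty)$, and let $\psi_0\neq0$ be deterministic.
\begin{enumerate}
\item[(a)] If $\alpha>4$, there are $\gamma<1$ and $r>0$, depending only on $\alpha$, such that with high probability AP $(\gamma,r)$-contracts at $z=\fF\psi_0$.
\item[(b)] If $\alpha<4$, then with high probability there is a spurious stagnation point $\zeta$ with $d(\zeta)\leq C(\alpha)\min_ja_j$. In particular, $d(\zeta)/\|z\|=O(1/N)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Constants may depend on $\alpha$. By unitary invariance take $\psi_0=e_1$. Multiplying the rows by phases preserves the hypotheses of Lemma \ref{lem:suff}, as well as stagnation at points with no zero entry. So we may assume $z=a$ and $\fF=[a,W]$, where $W$ is Gaussian and independent of $a$. Put $n=2N-2$ and identify $\CC^{N-1}$ with $\RR^n$. Then $\re(Wx)=Ax$ and $\im(Wx)=AJx$, where $A$ is a standard real Gaussian $M\times n$ matrix and $J$ is orthogonal and antisymmetric.

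With high probability, $\|a\|^2=(2+o(1))M$, $\|W\|\leq C\sqrt N$, and
\begin{equation}\label{eq:cond}
\sqrt N\big(|\re\tau|+\|x\|\big)\leq C\|\re h\|\qquad\text{for all }h=\tau a+Wx.
\end{equation}
Indeed, projecting $\re h$ onto $a^\perp$ and applying Theorem \ref{thm:DS} bounds $\|x\|$, because $\alpha>2$. The triangle inequality then bounds $\re\tau$. The same argument works after deleting the row with the smallest $a_j$.

(a) Let $\delta>0$ be small and $k=\lceil\delta M\rceil$. We write $o_\delta$ for quantities that, for large $N$, are bounded by a function of $\delta$ tending to $0$ with $\delta$. Fix $Z$ of size $k$, and let $x'$ be the component of $x$ orthogonal to $\ker W_Z$. Project $\re h_{Z^c}$ onto the orthogonal complement of $a_{Z^c}$ and $A_{Z^c}(\ker W_Z)$. Given $a$ and $W_Z$, the result is a standard Gaussian $(M-n+k-1)\times2k$ matrix applied to $x'$. Also, $\|W_Z\|$ is at most $\sqrt2$ times the norm of the matrix obtained by stacking its real and imaginary parts.

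Apply Theorem \ref{thm:DS} with $u^2=4\log\binom Mk=o_\delta N$ and take a union bound. With high probability, for all $Z$ and $h$,
\begin{gather*}
\|\re h_{Z^c}\|\geq(\sqrt{\alpha-2}-o_\delta)\sqrt N\|x'\|,\\
\|W_Zx\|\leq(\sqrt2+o_\delta)\sqrt N\|x'\|,\qquad\|a_Z\|\leq o_\delta\sqrt N.
\end{gather*}
Hence
\[
\|h_Z\|\leq\Big(\sqrt{\tfrac2{\alpha-2}}+o_\delta\Big)\|\re h_{Z^c}\|+o_\delta\sqrt N|\tau|.
\]
If $h\in H_z$, then $|\im\tau|\,\|a\|\leq\|Wx\|$, so \eqref{eq:cond} gives
\[
\sqrt N|\tau|+\|h\|\leq C\big(\|\re h_{Z^c}\|+\|h_Z\|\big).
\]
Since $\alpha>4$, we can fix $\delta$ so small that the last two inequalities imply $\|h_Z\|\leq\vartheta\|\re h_{Z^c}\|$ with a constant $\vartheta<1$. Then $Q^Z_z(h)-\|h_Z\|^2\geq c\|h\|^2$. By the law of large numbers, with high probability at most $k/2$ entries satisfy $a_j^2\leq\delta/2$, so $\|a_Z\|^2\geq k\delta/4$ for all $Z$. Lemma \ref{lem:suff} now applies.

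(b) Relabel the rows so that $a_1=\min_ja_j$. Since $a_1^2$ is exponential with mean $2/M$, the last assertion follows from the first. On the real hyperplane $K=\{\tau a+Wx:\tau\in\RR\}$ of $R$, the inner product
\[
[h,k]=\sum_{j\geq2}\re h_j\re k_j
\]
is uniformly equivalent to the Euclidean one, by \eqref{eq:cond} with the first row deleted. For $w\in\CC$, define $g^w\in K$ by $[g^w,k]=\re(\bar wk_1)$ for all $k\in K$. Then $\|g^w\|\leq C|w|$. Put $b=2/(\alpha-2)>1$. We claim that, in probability and uniformly for bounded $w$,
\begin{equation}\label{eq:response}
g^w_1=bw+o(1),\qquad\max_{j\geq2}|g^w_j|=o(1).
\end{equation}

To see this, let $X$ be the Gram matrix of $[\cdot,\cdot]$ in the coordinates $(\tau,x)$. It is independent of the first row $A_1$, and $\|X^{-1}\|\leq C/N$. The functionals $\re k_1$ and $\im k_1$ are given by $v_1=(a_1,A_1)$ and $v_2=(0,A_1J)$. The lower right $n\times n$ block $Y$ of $X^{-1}$ is an inverse Wishart matrix with $M-2$ degrees of freedom. So each $v_lX^{-1}v_l^T$ is, up to $o(1)$, a ratio of independent $\chi^2_n$ and $\chi^2_{M-n-1}$ variables, and tends to $b$. The mixed term is $A_1YJ^TA_1^T+o(1)$. Given $Y$, this quadratic form has mean $\operatorname{tr}(YJ^T)=0$ and variance $O(1/N)$. This proves the first half of \eqref{eq:response}. For the second half, condition on $a$ and on the rows $j\geq2$. The real and imaginary parts of $g_j^w$ are then Gaussian, with mean and standard deviation $O(N^{-1/2})$, and a union bound applies.

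Now rescale the object so that $a_1=1$. Then $a_j\geq1$ for all $j$, while $K$ and $g^w$ are unchanged. For $h\in K$, put $\mathsf r_1(h)=0$ and $\mathsf r_j(h)=F(a_j,h_j)-\re h_j$ for $j\geq2$. By Lemma \ref{lem:scalar}(b), $|\mathsf r_j(h)|\leq C|h_j|^2$. We look for $h=g^w+e$, with $e\in K$, such that
\begin{equation}\label{eq:system}
w+F(1,h_1)=0,\qquad[e,k]=-\langle\mathsf r(h),k\rangle\quad(k\in K).
\end{equation}
These equations imply $F(z,h)\perp K$.

The map $\Psi(w)=w+F(1,bw)$ vanishes at $w_*=-2/(b+1)$, because $1+bw_*=-(b-1)/(b+1)<0$. Its real Jacobian there is the invertible matrix
\[
\Delta=\operatorname{diag}\Big(b+1,\,-\frac{b+1}{b-1}\Big).
\]
Fix a small $\eta>0$. On the set $|w-w_*|\leq\eta$, $\|e\|\leq\eta^2$, consider the map
\[
(w,e)\mapsto\big(w-\Delta^{-1}(w+F(1,h_1)),\ e'\big),\qquad[e',\cdot]=-\langle\mathsf r(h),\cdot\rangle .
\]
By \eqref{eq:response}, no entry of $z+h$ vanishes on this set, so the map is continuous. Its first component is within $C\eta^2+o(1)$ of $w_*$, and
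\[
\|e'\|\leq C\Big(\|g^w\|\max_{j\geq2}|g_j^w|+\|e\|^2\Big)\leq o(1)+C\eta^4.
\]
Brouwer's theorem therefore gives a solution of \eqref{eq:system} with $\|h\|\leq C$. Put $\zeta=z+h$. The vector $\ii\zeta$ has bounded real part and norm at least $\sqrt M-C$, so $\ii\zeta\notin K$. Hence $\zeta$ is a stagnation point. It is spurious because $\re\zeta_1<0<\re\zeta_2$.
\end{proof}

\begin{remark}
For a Gaussian frame, $z/\|z\|$ is conditionally uniform on the unit sphere of $R$, by unitary invariance. So Theorems \ref{thm:lower} and \ref{thm:gauss}(a) concern the same distribution of objects, and no frame has a lower threshold than the Gaussian one. They are statements about contraction. They do not exclude that, below the threshold, AP eventually converges from most initial values.
\end{remark}

\section{The stagnation set of the worst object}\label{sec:worst}

We now fix the frame and let the object vary. We say that {\em stagnation points accumulate} for $\fF$ if, for every $r>0$, some $z\in R$ with no zero entry has a spurious stagnation point $\zeta$ with $d(\zeta)<r\|z\|$. The objects in this definition satisfy the standing assumption of \cite{MTW} that no amplitude vanishes.

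\subsection{Stagnation near dark pixels}
The first lemma is well known; see \cite{BCMN}.

\begin{lemma}\label{lem:inj}
Let $\fF$ be injective, and let $Z$ be the zero set of $x\in R\setminus\{0\}$. Then $Q_x^Z$ is positive definite on $H_x$.
\end{lemma}
\begin{proof}
If $Q_x^Z(h)=0$, then $|x+h|=|x-h|$. So $x+h=e^{\ii t}(x-h)$ for some $t$, and $h=\ii\tan(t/2)x$. For $h\in H_x$ this forces $h=0$.
\end{proof}

\begin{lemma}\label{lem:accumulate}
Let $x\in R\setminus\{0\}$ have a nonempty zero set $Z$ whose rows in $\fF$ are linearly independent. Suppose that $Q=Q_x^Z$ is positive definite on $H_x$.
\begin{enumerate}
\item[(a)] If $Q(h)<\|h_Z\|^2$ for some $h\in R$, then stagnation points accumulate.
\item[(b)] Suppose that $Z=\{1\}$, and let $g_1\leq g_2$ be the eigenvalues of the real quadratic form $G(w)=\min\{Q(h):h\in R,\ h_1=w\}$ on $\CC$. If $1/g_1>1+2/g_2$, then attracting stagnation points accumulate.
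\end{enumerate}
\end{lemma}
\begin{proof}
(a) Adding a real multiple of $\ii x$ to $h$ changes neither $Q(h)$ nor $h_Z$. So the minimum $g$ of $Q(h)/\|h_Z\|^2$ on $H_x$ lies in $(0,1)$. A minimizer $h^0$ satisfies $Q(h^0,k)=g\langle h^0_Z,k_Z\rangle$ for all $k\in H_x$. Put $\kappa=(1-g)/2$ and $Y=\{j\in Z:h^0_j\neq0\}$.

Choose a linear map $u\mapsto\hat u$ from $\CC^Z$ to $R$ with $\hat u_Z=u$. For $t>0$ and $h\in H_x$, put $z=x+t\hat u$ and $\zeta=z+th$. The condition $F(z,th)\perp H_x$ reads
\begin{equation}\label{eq:blowup}
\sum_{j\notin Z}\frac1t\big\langle F(x_j+t\hat u_j,th_j),k_j\big\rangle+\sum_{j\in Z}\big\langle F(u_j,h_j),k_j\big\rangle=0\qquad(k\in H_x).
\end{equation}
The first sum extends smoothly to $t=0$, where it equals $Q(h,k)$. Take the base point
\[
t=0,\qquad h=h^0,\qquad u_j=-(1-\kappa)h^0_j\ \ (j\in Y),\qquad u_j=1\ \ (j\in Z\setminus Y).
\]
The second sum is smooth near this point, and \eqref{eq:blowup} holds there by Lemma \ref{lem:scalar}(c).

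We claim that the differential in $(u,h)$ is onto the dual of $H_x$. Suppose that $k\in H_x$ annihilates its range. For $j\in Y$, the derivative of $F(u_j,h^0_j)$ in $u_j$ is $\operatorname{diag}(2,-g/\kappa)$ in the basis $h^0_j,\ii h^0_j$. This is invertible, so $k_Y=0$. Differentiating with respect to $h$ in the direction $k$ then gives $Q(k)+\sum_{j\in Z\setminus Y}(\re k_j)^2=0$. So $k=0$, as claimed.

By the implicit function theorem, \eqref{eq:blowup} has solutions for small $t>0$ that tend to the base point. Both $z$ and $\zeta$ tend to $x$ and have no zero entry. Since $\ii\zeta\notin H_x$, the point $\zeta$ is a stagnation point. It is spurious because $|\zeta_j|/|z_j|\to\kappa/(1-\kappa)\neq1$ for $j\in Y$.

(b) The hypothesis gives $g=g_1<1$, so the construction in (a) applies. Near $\zeta$ the map $T$ is smooth and commutes with global phases. With $\sigma=\sgn\zeta$, its derivative on $R$ is the symmetric operator whose quadratic form is
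\[
\langle DT\,k,k\rangle=\sum_j\frac{a_j}{|\zeta_j|}(\im\bar\sigma_jk_j)^2\geq0.
\]
Let $v=\sgn h^0_1$, which is an eigenvector of $G$ for $g_1$. As $t\to0$,
\[
\|k\|^2-\langle DT\,k,k\rangle\longrightarrow Q(k)+(\re\bar vk_1)^2-\frac{2g_1}{1-g_1}(\im\bar vk_1)^2.
\]
We have $Q(k)\geq g_1(\re\bar vk_1)^2+g_2(\im\bar vk_1)^2$, and the hypothesis says that $g_2>2g_1/(1-g_1)$. So the limit is positive definite on $H_x$. For small $t$, it follows that $DT$ has norm less than $1$ on its invariant subspace $H_\zeta$. Thus $T$ reduces the distance to the circle through $\zeta$ by a fixed factor near that circle.
\end{proof}

\subsection{Generic frames}
The next lemma is a bound of a familiar kind on principal submatrices of a projection; compare \cite{Rav}. We give a direct proof in the spirit of the barrier method \cite{BSS}.

\begin{lemma}\label{lem:third}
Let $\varepsilon>0$, $N\geq N_0(\varepsilon)$ and $M\leq(6+2\sqrt6-\varepsilon)N$. For every frame there are $h\in R$ and a set $Z$ of $N-1$ rows with $\|h_Z\|^2>\|h\|^2/3$.
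\end{lemma}
\begin{proof}
Suppose not. Let $v_j=Pe_j$ and $1<\nu<3$. For $|Z|\leq N-1$, the operator
\[
A_Z=I-\nu\sum_{j\in Z}v_jv_j^*=\sum_{j\notin Z}v_jv_j^*-(\nu-1)\sum_{j\in Z}v_jv_j^*
\]
is positive definite on $R$. For $k\leq N-2$, let $b_k$ be the average of $q=v_j^*A_Z^{-1}v_j$ over all pairs with $|Z|=k$ and $j\notin Z$. Since $A_{Z\cup\{j\}}$ is positive definite, $0<q<1/\nu$. The Sherman--Morrison formula gives $v_j^*A_{Z\cup\{j\}}^{-1}v_j=q/(1-\nu q)$, which is convex in $q$. Averaging the identity $\operatorname{tr}(A_Z^{-1}A_Z)=N$ and using Jensen's inequality, we obtain for $1\leq k\leq N-2$
\[
(M-k)b_k\geq N+\frac{(\nu-1)k\,b_{k-1}}{1-\nu b_{k-1}}\geq\Big(\sqrt{\nu N}+\sqrt{(\nu-1)k}\Big)^2b_{k-1}.
\]
The last step is the Cauchy--Schwarz inequality. Now $(\sqrt3+\sqrt2)^2=5+2\sqrt6$. So, if $\nu$ is close to $3$, there is $c=c(\varepsilon)>0$ such that $b_k\geq(1+c)b_{k-1}$ for $(1-c)N\leq k\leq N-2$. For large $N$ this contradicts $N/M\leq b_k<1$.
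\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\varepsilon>0$, $N\geq N_0(\varepsilon)$ and $M\leq(6+2\sqrt6-\varepsilon)N$. If $\fF$ is injective and any $N$ of its rows are linearly independent, then stagnation points accumulate. In particular, this holds for a generic frame if in addition $M\geq4N-4$.
\end{theorem}
\begin{proof}
Take $h$ and $Z$ from Lemma \ref{lem:third}, and a nonzero $x\in R$ vanishing on $Z$. Its zero set is exactly $Z$, and $Q=Q_x^Z$ is positive definite on $H_x$ by Lemma \ref{lem:inj}. Since
\[
Q(h)+Q(\ii h)=\|h_{Z^c}\|^2<2\|h_Z\|^2,
\]
Lemma \ref{lem:accumulate}(a) applies to $h$ or to $\ii h$. The last assertion follows from Theorem \ref{thm:CEHV}.
\end{proof}

\subsection{Attracting stagnation points}
One dark pixel is enough to trap AP, provided the other pixels see its real and imaginary parts with sufficiently different sensitivity.

\begin{theorem}\label{thm:trap}
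Let $\fF$ be Gaussian with $M/N\to\alpha\in(2,6]$. With high probability, attracting stagnation points accumulate.
\end{theorem}
\begin{proof}
After a unitary change of the object, and multiplication of the rows by phases, we may write
\[
\fF=\begin{bmatrix}\rho&0\\b&W\end{bmatrix}.
\]
Here $\rho^2=(2+o(1))N$, the $b_j$ are positive, the $b_j^2/2$ are independent standard exponential variables, and $W$ is an independent Gaussian $(M-1)\times(N-1)$ matrix. Let $I$ index the $2N-3$ largest $b_j$. By the law of large numbers,
\[
\|b\|^2=(2+o(1))M,\qquad\frac{\|b_I\|^2}{\|b\|^2}\to\tau:=\frac2\alpha\Big(1+\log\frac\alpha2\Big).
\]
Also, $\max_jb_j^2=O(\log N)$ with high probability.

Almost surely, the $2N-3$ real equations $\re(Wy)_I=0$ determine a real line in $\CC^{N-1}$. Choose a unit vector $y$ on it, as a measurable function of the line. Put $x=(0,Wy)\in R$ and $s=\sgn(Wy)$. Almost surely $Wy$ has no zero entry, so $x$ has zero set $\{1\}$ and $s_j=\pm\ii$ on $I$. The form of Lemma \ref{lem:accumulate}(b) is
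\[
G(w)=\rho^{-2}\operatorname{dist}\big(b\re(\bar sw),\mathcal V\big)^2,\qquad\mathcal V=\{\re(\bar s\,Wv):v\in\CC^{N-1}\}\subset\RR^{M-1}.
\]

Let $\Pi$ be the projection onto $\mathcal V$. We first show that, in probability,
\begin{equation}\label{eq:flat}
\sum_jb_j^2\,\big|\Pi_{jj}-2/\alpha\big|=o(N).
\end{equation}
Condition on $b$. For $j\in I$, the functional $v\mapsto\re(\bar s_j(Wv)_j)$ equals $\pm\im(Wv)_j$. Given also $W_I$ and $Wy$, the functionals with $j\notin I$ are independent standard Gaussians on $(\CC y)^\perp$. Remove the signs on $I$, and replace the values of the other functionals on $\CC y$ by fresh Gaussians. This produces a standard real Gaussian $(M-1)\times(2N-2)$ matrix. The projection onto its range has Beta distributed diagonal entries, which are uniformly $2/\alpha+o(1)$. Up to coordinate signs, this range and $\mathcal V$ share a subspace of codimension at most $2$ in each. So the two diagonals differ by at most $4$ in $\ell^1$, and \eqref{eq:flat} follows.

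Next, multiply the rows of $W$ in $I$ by independent random signs, and the other rows by independent uniform phases. This preserves the law of $W$, leaves $y$ and $\mathcal V$ unchanged, and multiplies $s$ by the same factors. So, given $b$ and $\mathcal V$, the $s_j$ are independent, uniform on $\{\pm\ii\}$ for $j\in I$ and uniform on the circle otherwise. For fixed $w$, the conditional mean of $\rho^2G(w)$ is therefore
\[
\sum_{j\in I}(1-\Pi_{jj})b_j^2(\im w)^2+\sum_{j\notin I}(1-\Pi_{jj})b_j^2|w|^2/2,
\]
and its conditional variance is $O(N\max_jb_j^4)$. With \eqref{eq:flat}, this gives
\[
G(w)\to\frac{\alpha-2}2\Big((1-\tau)(\re w)^2+(1+\tau)(\im w)^2\Big)
\]
in probability. In particular, $G$ is positive definite with high probability. If $h_1=0$ and $Q_x^{\{1\}}(h)=0$, the rows in $I$ force $h\in\RR\ii x$. So $Q_x^{\{1\}}$ is positive definite on $H_x$.

In the limit, the condition $1/g_1>1+2/g_2$ becomes
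\[
\frac2{1-\tau}-\frac4{1+\tau}>\alpha-2.
\]
For $2<\alpha\leq6$ we have $1>\tau\geq(1+\log3)/3>0.69$, so the left side exceeds $4$. Lemma \ref{lem:accumulate}(b) completes the proof.
\end{proof}

\subsection{The global stagnation set}
No number of measurements allows $U_{\fF}$ to be the whole range for all objects.

\begin{proposition}\label{prop:global}
Let $\fF$ be injective. Every $\zeta\in R$ with no zero entry is a spurious stagnation point for some object, whose amplitudes may have zeros.
\end{proposition}
\begin{proof}
Let $\sigma=\sgn\zeta$, and let $\Pi$ be the projection onto $V=\{h\in R:\zeta^*h=0\}$. The map
\[
[z]\mapsto\Pi(|z|\sigma)/\|z\|
\]
is continuous from the complex projective space of $R$ to $V$. Both spaces have real dimension $2N-2$, and the first is a closed oriented manifold, so the map has degree zero. It vanishes at $[\zeta]$. In the chart $h\mapsto[\zeta+h]$, $h\in V$, its derivative there is the symmetric operator with quadratic form $Q_\zeta/\|\zeta\|$. This is invertible by Lemma \ref{lem:inj}, so there must be another zero $[z]\neq[\zeta]$.

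At this zero $P(|z|\sigma)=\lambda\zeta$ for some $\lambda\in\CC$, and $\lambda\|\zeta\|^2=\sum_j|z_j||\zeta_j|>0$. Hence $\zeta$ is a spurious stagnation point for the object $z/\lambda$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The redundancy $4$ entered the local convergence theorem of \cite{MTW} through uniqueness. We have shown that it is also the exact threshold for dimension-free contraction at a typical object, in the sense of Theorems \ref{thm:lower} and \ref{thm:gauss}, and that no choice of frame lowers it. For generic frames of this redundancy in large dimension, the neighborhood in that theorem cannot be made uniform in the object.

Several questions remain. First, our results do not describe the window $M=4N+o(N)$ for a typical object. Second, we do not claim that the constants $6+2\sqrt6$ and $6$ in Section \ref{sec:worst} are sharp, and we do not know whether attracting stagnation points accumulate for every injective frame with $4N$ vectors. Third, it would be useful to know whether a ptychographic frame, for example one built from the band-limited random lens of \cite{MTW} with a fixed number of images, attains the threshold in Theorem \ref{thm:lower}. Last, our obstructions rest on the discontinuity of $P_a$ at zero, so the thresholds may be different for relaxed or truncated versions of AP.

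\end{document}
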